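# GEOMETRIC PROGRAMS AND CONVEX QUADRATIC INEQUALITIES HAVE POLYNOMIALLY EQUIVALENT CONSISTENCY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duffin and Peterson analyzed a geometric program by adjoining variables whose cost makes every constraint tight. Here a device of the same kind makes convex quadratic inequalities carry out arithmetic. It is used to prove that two questions about rational data reduce to each other in polynomial time: whether a geometric program is consistent, and whether a system of convex quadratic inequalities is consistent. No constraint qualification and no bound on the solutions is assumed. Testing superconsistency, testing subconsistency, and testing whether the infimum is at most a given rational number are equivalent problems as well. In particular, all of them reduce to exact semidefinite feasibility. The proof also turns a consistent rational geometric program into a convex quadratically constrained program whose minimum is within $2^{-2^K}$ of the original infimum, in time polynomial in $K$ and the length of the data.

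## 1. Introduction.

This paper compares the exact solution of geometric programs with the exact solution of convex quadratic inequalities. Duffin and Peterson [1,2] developed a duality theory for the first class that needs no constraint qualification, and Peterson and Ecker [3] found a parallel theory for the second. We show that, for rational data written in binary, the consistency problems of the two classes are equivalent under polynomial-time reductions. Thus a polynomial algorithm for either would be a polynomial algorithm for both. No such algorithm is claimed here.

Interior-point methods solve geometric programs approximately in polynomial time when suitable bounds on the solutions are available [4,5]. Less is known about the exact question. The results of Etessami and Yannakakis [6] on monotone polynomial systems imply that it is at least as hard as PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit [7]. It belongs to the existential theory of the reals, which Meiburg [8] has recently placed in the counting hierarchy. We know of no earlier exact reduction of it to semidefinite programming.

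Approximate reductions are known. Ben-Tal and Nemirovski [9] approximate the exponential function to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ constraints. Fawzi, Saunderson, and Parrilo [10] approximate the logarithm with $O(\sqrt{\log(1/\epsilon)})$ second-order cones; see also Ye and Xie [11]. An exact answer can require exponentially many digits, and at that accuracy these bounds are exponential. The closest idea is in unpublished work of Glineur, described in [10, Section 1.2], who builds cone approximations from the arithmetic-geometric mean. We use that mean too. However, a direct transcription of it produces constraints $z^2\le xy$. These are not convex quadratic inequalities, and our reduction back to geometric programs does not apply to them.

The treatment here stores each intermediate result of a computation as a point of the unit circle. The equations of the computation are relaxed to inequalities, which are made convex by adding quadratic functions that vanish on the circles. A weighted sum of new variables in the objective then forces every inequality to be tight. In this way we represent a parabola plus a small multiple of a computed function. Near the point 1 the negative logarithm has this form, and repeated squaring extends the representation to a long interval.

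Forcing tightness by an augmented program of the same class is Kochenberger's idea [12], in the form given to it in [1]. Our weights act as an exact penalty in the sense of Zangwill [13]. Convexifying with a quadratic that vanishes on the feasible set goes back to Hammer and Rubin [14]. The fast computation of logarithms by means is due to Salamin and Brent; see [15]. Lemma 2 adapts the device in [6] of computing a probability together with its complement. Tarasov and Vyalyi [16] simulated arithmetic in semidefinite programs by a different method. Bounds like Lemma 1 are put to similar use in [8,17].

## 2. Basic concepts.

Let $t_1,\dots,t_m$ be positive variables, and consider the terms
$$u_i(t)=c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}},\qquad c_i>0,\quad i=1,\dots,n.$$
The indices are divided into nonempty blocks $[0],[1],\dots,[p]$, and $g_k=\sum_{i\in[k]}u_i$.

**Program A.** *Minimize $g_0(t)$ subject to $t>0$ and $g_k(t)\le1$, $k=1,\dots,p$.*

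Program A is *consistent* if it has a feasible point, and *superconsistent* if some point satisfies all the constraints strictly. It is *subconsistent* if the system $\theta g_k\le1$, $k=1,\dots,p$, is solvable for each $0<\theta<1$. Its infimum is $M_A$, with $M_A=+\infty$ in the inconsistent case.

We call the program *canonical* if every set on which all its terms are bounded has compact closure in the open orthant. This is the notion of [1], together with the normalization made there that $(a_{ij})$ has rank $m$.

**Program B.** *Maximize*
$$V(\delta)=\prod_{i=1}^n(c_i/\delta_i)^{\delta_i}\prod_{k=1}^p\lambda_k^{\lambda_k},\qquad \lambda_k=\sum_{i\in[k]}\delta_i,$$
*subject to $\delta\ge0$, $\lambda_0=1$, and $\sum_i\delta_ia_{ij}=0$ for $j=1,\dots,m$.*

Here $V$ is extended by continuity to zero components, and its supremum is $M_B$. Theorems 4, 5, and 6 of [1] together say that if A is canonical, then B is consistent and $M_A=M_B$, the value $+\infty$ included.

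**Program Q.** *Minimize a linear function of real variables $x$ subject to finitely many constraints $f_k(x)\le0$, where each $f_k$ is a convex polynomial of degree at most two.*

All data are rational numbers written in binary. The *length* of a program is the number of symbols needed to write it. One question *reduces* to another if a deterministic polynomial-time algorithm maps each instance of the first to an instance of the second with the same answer. Questions that reduce to each other are *equivalent*.

We write
$$\varepsilon_K=2^{-2^K},\qquad\text{so that}\quad\varepsilon_{K+1}=\varepsilon_K^2 .$$
For any fixed polynomial $P$ and all large $K$,
$$2^{P(K)}\varepsilon_{K+1}\le\varepsilon_K. \tag{1}$$
The constants in the $O$ notation are absolute.

The arguments of [1] end with a passage to the limit. The following standard lemma tells how far such a passage has to be carried.

**Lemma 1.** *Let $\Phi(h)$ be a statement about a number $h>0$. Suppose that it consists of at most three blocks of quantifiers over positive variables, followed by a Boolean combination of inequalities between posynomials with rational data. Factors $\varepsilon_K^{\pm1}$ are allowed, each adding $K$ to the length. Then there is an integer $S$, given by a fixed polynomial in the length, such that $\Phi(h)$ has the same truth value for all $0<h\le\varepsilon_S$.*

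*Proof.* Replace each power $t^{a/b}$ by a positive variable $s$ with $s^b=t^a$. Build the integer powers, the terms, and the numbers $\varepsilon_K$ by repeated squaring and multiplication. This introduces polynomially many variables and quadratic equations. The new variables are uniquely determined, so they may join the innermost block, whichever quantifier it has.

Now apply quantifier elimination [18, Theorem 14.16]. Consider a formula with a fixed number of blocks, $N$ quantified variables, one free variable, and quadratic polynomials with integer coefficients of $\tau$ bits. The theorem makes it equivalent to a Boolean combination of sign conditions on univariate integer polynomials whose coefficients have at most $\tau 2^{N^{O(1)}}$ bits. By Cauchy's bound, the nonzero polynomials among these have no roots in $(0,\varepsilon_S]$ for a suitable polynomial value of $S$. ∎

A real variable is a difference of two positive variables, so Lemma 1 also applies to statements about program Q. The integer $S$ may always be increased.

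**Lemma 2.** *For each positive integer $N$ there is a system of posynomial constraints, of length polynomial in $\log N$, that implies $r\ge\frac12$ and $w\ge1-2^{-N}$ for two of its variables $r,w$. It has a solution with $r=\frac12$, $w=1-2^{-N}$, and all coordinates in $[\frac12,1)$. This solution is a limit of points at which all the constraints are strict.*

*Proof.* Choose $1=N_0,N_1,\dots,N_d=N$ with $d\le2\log_2N$, where each step either doubles or adds one. Impose $r\ge\frac12$, $w_0\ge\frac12$, and
$$w_{i+1}\ge w_i+r^{N_i}w_i\quad\text{if }N_{i+1}=2N_i,\qquad w_{i+1}\ge\tfrac12(1+w_i)\quad\text{otherwise}.$$
Division by the left sides gives posynomial constraints. By induction $w_i\ge1-2^{-N_i}$, with equality when all the constraints are tight. Each constraint bounds one variable from below by a continuous function of earlier ones, so the variables can be raised slightly in turn to make all the constraints strict. Take $w=w_d$. ∎

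The further constraint $w+r^N\le1$ forces $r^N=2^{-N}$ and $w=1-2^{-N}$. Hence, in a question of consistency, rational powers of these two numbers may be used as factors at a cost polynomial in $\log N$. This gives the easier half of the equivalence.

**Theorem 1.** *Consistency of program Q reduces to consistency of program A.*

*Proof.* Symmetric Gaussian elimination writes a convex quadratic as an affine function plus a positive rational combination of squares of rational linear forms. After introducing new variables, we may therefore assume that each constraint of Q is either linear or of the form $x_i^2\le x_j$.

By Lemma 1 we can find $R$ such that Q, if consistent, has a feasible point with all $|x_j|\le L=1/\varepsilon_R$. Now keep the linear constraints, impose $|x_j|\le4L$, and relax the other constraints to
$$x_i^2\le x_j+3\sigma. \tag{2}$$
If this system is solvable for every $\sigma>0$, then Q is consistent by compactness. By Lemma 1 we can fix a large $S\ge R$ such that solvability for $\sigma=\varepsilon_S$ is enough.

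Put $h=\sigma^8$, $\eta=-\log(1-h)$, and $t_j=\exp(\eta x_j)$. A linear constraint $\gamma_0+\sum_j\gamma_jx_j\le0$ is exactly the constraint
$$(1-h)^{-\gamma_0}\prod_jt_j^{\gamma_j}\le1. \tag{3}$$
For each variable impose
$$(1-2Lh)\,t_j^{\pm1}\le1. \tag{4}$$
Since $s\le-\log(1-s)\le2s$ for $0\le s\le\frac12$, the constraints (4) follow from $|x_j|\le L$ and imply $|x_j|\le4L$. Finally, replace $x_i^2\le x_j$ by
$$(1-\sigma h^2)\Big[\tfrac12(1-h)(t_i+t_i^{-1})+h\,t_j^{-1/2}\Big]\le1. \tag{5}$$

We have $\eta=h+O(h^2)$. For $|x_i|,|x_j|\le4L$, Taylor's formula shows that the left side of (5) is
$$1+\tfrac12h^2\big(x_i^2-x_j-2\sigma+O(hL^4)\big).$$
Here $hL^4\le\sigma^4$, so the last error is at most $\sigma$ in absolute value when $S$ is large. In the presence of (4), the constraint (5) therefore follows from $x_i^2\le x_j$ and implies (2).

Thus (3), (4), and (5) are solvable if, and only if, Q is consistent. Lemma 2 supplies the factors $h$, $1-h$, $1-2Lh$, and $1-\sigma h^2$ at polynomial cost. ∎

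## 3. The augmented program.

The converse reduction requires convex inequalities to enforce equations that are not convex. We first do this for equations of a special form.

A *chain* of length $N$ and integer bound $M\ge2$ is a list of complex functions $z_1(v),\dots,z_N(v)$ on $-1\le v\le1$, each of modulus one, that satisfy equations
$$\alpha_jz_j=\beta_j,\qquad j=1,\dots,N.$$
Here $\alpha_j$ and $\beta_j$ are complex-valued affine functions of the real vector
$$w_j=(v,\operatorname{Re}z_1,\operatorname{Im}z_1,\dots,\operatorname{Re}z_{j-1},\operatorname{Im}z_{j-1}),$$
and their coefficients have rational real and imaginary parts. We require that $\alpha_j$ and $\beta_j$ have Lipschitz constant at most $M$ in the Euclidean norm, and that $|\alpha_j|\ge1/M$ along the chain.

Now regard $z_1,\dots,z_N$ as independent complex variables, and adjoin real variables $T_1,\dots,T_N$. Put
$$E_j=\alpha_jz_j-\beta_j,\qquad C=10M^4,\qquad \mu=4M^4\sum_{j=1}^NC^{N-j}.$$

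**Program Q⁺.** *For a given $v$, minimize*
$$G=\tfrac12\sum_{j=1}^NC^{N-j}T_j$$
*subject to $|z_j|^2\le1$ and*
$$4M\operatorname{Re}(\omega E_j)+\big(|z_j|^2-1\big)+8M^4\Big(v^2+\sum_{l<j}\big(|z_l|^2-1\big)\Big)\le T_j \tag{6}$$
*for $j=1,\dots,N$ and for the four numbers $\omega=\pm1\pm i$.*

**Theorem 2.** *The constraints of program Q⁺ are convex quadratic inequalities in $(v,z,T)$ jointly. If $|v|\le1$, then every feasible point satisfies*
$$G\ge\mu v^2+\sum_{j=1}^N|z_j-z_j(v)|. \tag{7}$$
*The minimum is $\mu v^2$. It is attained at $z_j=z_j(v)$, $T_j=8M^4v^2$, where every constraint is tight.*

*Proof.* The homogeneous quadratic part of the left side of (6) is at least
$$-4\sqrt2M^2\|w_j\|\,|z_j|+|z_j|^2+8M^4\|w_j\|^2=\big(|z_j|-2\sqrt2M^2\|w_j\|\big)^2\ge0 .$$
This proves convexity.

Take a feasible point, and put $e_j=|z_j-z_j(v)|$, $s_j=e_1+\dots+e_j$, and $s_0=0$. Let $\alpha_j^*$ and $\beta_j^*$ be the values on the chain at the same $v$. Then
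$$E_j=\alpha_j^*\big(z_j-z_j(v)\big)+(\alpha_j-\alpha_j^*)z_j-(\beta_j-\beta_j^*).$$
Since $|z_j|\le1$, it follows that $|E_j|\ge e_j/M-2Ms_{j-1}$.

One of the four choices of $\omega$ gives $\operatorname{Re}(\omega E_j)\ge|E_j|$. Also $|z_l|^2-1\ge2(|z_l|-1)\ge-2e_l$ for each $l$. Hence (6) yields
$$T_j-8M^4v^2\ge2e_j-(8M^2+16M^4)s_{j-1}\ge2e_j-18M^4s_{j-1}.$$
Consequently
$$s_j-Cs_{j-1}\le\tfrac12\big(T_j-8M^4v^2\big).$$
Multiplying by $C^{N-j}$ and adding gives $s_N\le G-\mu v^2$, which is (7). Substitution verifies the remaining assertions. ∎

Chains can do ordinary arithmetic. A *scheme* of length $N$ on an interval is a list of $N$ real functions. Each is the variable itself, a rational constant, a sum or product of two earlier functions, or the reciprocal or square root of an earlier function. The scheme *computes* its last member.

A scheme has the integer *bound* $M\ge2$ if two conditions hold throughout the interval. Every member has absolute value at most $M$, and every argument of a reciprocal or square root is at least $1/M$. Other members may be arbitrarily small.

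**Lemma 3.** *Suppose that a scheme without square roots, of length $N$ and bound $M$, computes $f$ on $[-1,1]$. Then one can construct in polynomial time a chain of length at most $3N$ and bound $M^4$ whose last member is*
$$\zeta(f)=\frac{1+if}{1-if}.$$
*The length of the chain does not depend on the values of the constants in the scheme.*

*Proof.* We put $\zeta(g)$ into the chain for each member $g$ in turn. Writing $\zeta(g)=c+is$ and $d=1+c$, we have
$$d=\frac2{1+g^2}\ge M^{-2},\qquad s=\frac{2g}{1+g^2},\qquad g=\frac sd. \tag{8}$$
If $g=b/a$ with $a,b$ real, then $(a-ib)\zeta(g)=a+ib$. It is therefore enough to find $a$ and $b$ that are affine in $v$ and the earlier members of the chain.

For the variable or a constant, take $(a,b)=(1,g)$. For $g=1/g_1$, take $(a,b)=(s_1,d_1)$.

For a sum or product of $g_1$ and $g_2$, write $\zeta_1=\zeta(g_1)$ and $\zeta_2=\zeta(g_2)$. First insert the members $z'=\zeta_1\zeta_2$ and $z''=\zeta_1\bar\zeta_2$, by the equations $\bar\zeta_2z'=\zeta_1$ and $\zeta_2z''=\zeta_1$. Then take
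$$a=d_1d_2=1+c_1+c_2+\tfrac12\operatorname{Re}(z'+z''),$$
and take
$$b=s_1d_2+s_2d_1=s_1+s_2+\operatorname{Im}z'\qquad\text{or}\qquad b=s_1s_2=\tfrac12\operatorname{Re}(z''-z'),$$
respectively.

In every case $|\alpha_j|\ge M^{-4}$ by (8), and the Lipschitz constants are at most $6\le M^4$. ∎

**Lemma 4.** *Let a scheme of length $N$ and bound $M$ compute $f$ on an interval containing $0$.*

*(a) There is a scheme of length $O(N)$ and bound $M^{O(N)}$ that computes a function $Df$ with $f(u)=f(0)+u\,Df(u)$.*

*(b) For each $K$ there is a scheme without square roots, of bound $4M$, that computes $f$ with error at most $\varepsilon_K$. Its length is polynomial in $N$, $\log M$, and $K$, and does not depend on the values of the constants.*

*Both schemes can be constructed in polynomial time.*

*Proof.* (a) A copy of the scheme with $0$ in place of $u$ computes the values at $0$. Put $Du=1$, put $Dc=0$ for constants, and use the rules
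$$D(f+g)=Df+Dg,\qquad D(fg)=f\,Dg+g(0)\,Df,$$
$$D\frac1f=-\frac1f\cdot\frac1{f(0)}\cdot Df,\qquad D\sqrt f=\frac{Df}{\sqrt f+\sqrt{f(0)}}.$$
Each rule multiplies the largest value so far by at most $2M^2$. The only new denominator is at least $2/\sqrt M$.

(b) For $1/(2M)\le a\le2M$, Heron's iteration $s_0=1$, $s_{l+1}=\frac12(s_l+a/s_l)$ satisfies
$$\frac{s_l-\sqrt a}{s_l+\sqrt a}=\gamma^{2^l},\qquad |\gamma|=\frac{|1-\sqrt a|}{1+\sqrt a}\le1-\frac1M .$$
Moreover $\sqrt a\le s_l\le\frac12(1+a)$ for $l\ge1$. Thus the iteration has bound $4M$, and after $J+\lceil\log_2M\rceil$ steps its error is at most $4M\varepsilon_J$.

Replace every square root by this many steps. As long as all errors are at most $1/(2M)$, each of the original operations magnifies them by at most $4M^2$. By induction, the error in the $j$th original member is at most $(8M^2)^j\varepsilon_J$. Choose the least $J$ with
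$$2^J\ge2^K+(N+1)\log_2(8M^2).$$
Then all the errors are at most $\min(\varepsilon_K,1/(2M))$, which also justifies the induction. ∎

Theorem 2 adds the large term $\mu v^2$ to whatever is computed. The quadratic term of the logarithm will pay for it. For this purpose we must compute the cubic remainder of the logarithm without dividing by a small number.

**Lemma 5.** *In time polynomial in $K$ one can write down a scheme on $[-\frac12,\frac12]$, and a bound for it in binary, such that the function $H$ it computes satisfies*
$$\big|\log(1+u)-u+\tfrac12u^2-u^3H(u)\big|\le\varepsilon_K .$$

*Proof.* We may assume that $K$ is large. Put $J=K+3$ and define
$$a_0=1,\quad b_0=\varepsilon_J(1+u),\qquad a_{l+1}=\tfrac12(a_l+b_l),\quad b_{l+1}=\sqrt{a_lb_l},\qquad F(u)=\frac1{a_{2J+1}}.$$

To avoid roots of very small numbers, write $b_l=\varepsilon_{J-l}r_l$ for $l\le J$. Then $r_0=1+u$ and $r_{l+1}=\sqrt{a_lr_l}$, and the numbers $\varepsilon_{J-l}$ are obtained from $\frac12$ by squaring. By induction,
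$$2^{-l}\le a_l\le1,\qquad 2^{-l-1}\le r_l\le2\qquad(l\le J).$$
For $l\ge J$ we have $2^{-J-2}\le b_J\le b_l\le a_l\le1$. Hence a scheme of length $O(J)$ and bound $2^{2J+4}$ computes $F$.

The ratios $k_l=b_l/a_l$ satisfy $k_{l+1}=2\sqrt{k_l}/(1+k_l)$. It follows that
$$k_{l+1}\ge\sqrt{k_l},\qquad 1-k_{l+1}\le(1-k_l)^2 .$$
Since $k_0\ge\varepsilon_{J+1}$, we obtain $k_{J+1}\ge\frac12$ and then $1-k_{2J+1}\le\varepsilon_J$. The common limit $a_\infty$ lies between $b_l$ and $a_l$, so $|F-1/a_\infty|\le2^{J+2}\varepsilon_J$.

We use the classical estimate [15, Chapters 1 and 7]
$$\frac{\pi}{2a_\infty}=\log\frac4{b_0}+O\Big(b_0^2\log\frac1{b_0}\Big)\qquad(b_0\to0).$$
It gives, uniformly in $u$,
$$F(u)-F(0)+\frac2\pi\log(1+u)=O(2^J\varepsilon_J). \tag{9}$$

Three applications of Lemma 4(a) give
$$F(u)=F(0)+F_1u+F_2u^2+u^3F_3(u),$$
where $F_1=DF(0)$, $F_2=D^2F(0)$, and $F_3=D^3F$. These are computed by schemes of length $O(J)$ whose bounds have polynomially many bits.

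Let $\psi(u)=\log(1+u)-u+\frac12u^2$, so that $|\psi(u)|\le|u|^3$. There is a number $U$ of polynomially many bits such that $|F_3|+1\le U$ and, by (9),
$$\Big|\Big(F_1+\frac2\pi\Big)u+\Big(F_2-\frac1\pi\Big)u^2+u^3F_3(u)+\frac2\pi\psi(u)\Big|\le U\varepsilon_J. \tag{10}$$

Put $h=\varepsilon_{J-2}$, so that $h^4=\varepsilon_J$. At $u=\pm h$, the first two terms in (10) have a sum of absolute value at most $2Uh^3$. Subtracting and adding the two sums gives
$$|F_1+2/\pi|\le2Uh^2,\qquad|F_2-1/\pi|\le2Uh .$$
Returning to (10), we find that $|u^3F_3+\frac2\pi\psi|\le3Uh$ throughout the interval. Hence $|u^3F_3-F_1\psi|\le5Uh$.

For large $K$ we have $-F_1\ge\frac12$. Therefore $H=F_3/F_1$ is computed by a scheme of the required kind, and $|u^3H-\psi|\le10Uh$. Since $h=\varepsilon_{K+1}$, inequality (1) finishes the proof. ∎

**Theorem 3.** *In time polynomial in $K$ one can construct a system $X_K(x,y)$ of convex quadratic inequalities with rational coefficients, in $x$, $y$, and auxiliary variables, having the following properties.*

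*(a) Every solution satisfies $y\ge\exp(x-\varepsilon_K)$.*

*(b) If $|x|\le2^K$ and $y\ge\exp(x+\varepsilon_K)$, then $(x,y)$ extends to a solution.*

*(c) The auxiliary variables stay bounded when $x$ and $y$ do.*

*Proof.* A system for one value of $K$ serves for all smaller values, so let $K$ be large. Put $J=K+1$. Let $H$ be given by Lemma 5 with accuracy $\varepsilon_J$, and let $W$ be the bound of its scheme.

For a rational number $0<\rho\le\frac12$ and for $|v|\le1$, define
$$s(v)=\frac{v^3H(\rho v)}{2W},\qquad f(v)=\frac{s(v)}{1+\sqrt{1-s(v)^2}} .$$
Then $|s|\le\frac12$ and $\operatorname{Im}\zeta(f)=2f/(1+f^2)=s$. The function $f$ has a scheme of bound $W$ whose length does not depend on $\rho$.

Apply Lemma 4(b) with accuracy $\varepsilon_J$, and then apply Lemma 3. Because $2f/(1+f^2)$ has Lipschitz constant 2, the resulting chain satisfies
$$|\operatorname{Im}z_N(v)-s(v)|\le2\varepsilon_J .$$
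The length and the bound of this chain do not depend on $\rho$. Hence neither does the number $\mu$ of Theorem 2, which has polynomially many bits. We may therefore choose
$$\rho=\frac1{4W\mu},\qquad\text{so that}\quad2W\rho^3\mu=\tfrac12\rho^2 .$$

Put
$$\Lambda(v)=\rho v-\tfrac12\rho^2v^2+2W\rho^3\operatorname{Im}z_N(v).$$
By Lemma 5,
$$|\Lambda(v)-\log(1+\rho v)|\le\varepsilon_J+4W\rho^3\varepsilon_J\le2\varepsilon_J. \tag{11}$$
Let $d$ be the least integer with $2^{K-d}\le\rho/4$. It is polynomially bounded in $K$. By (1) we may assume that $2^{d+1}\varepsilon_J\le\varepsilon_K$ and $2\varepsilon_J\le\rho/4$.

The system $X_K$ consists of the constraints of program Q⁺ for this chain, the bounds $-1\le v\le1$, and
$$2^{-d}x\le\rho v+2W\rho^3(\operatorname{Im}z_N-G), \tag{12}$$
$$y_0=1+\rho v,\qquad y_{l-1}^2\le y_l\quad(l=1,\dots,d),\qquad y_d\le y. \tag{13}$$
Constraint (12) is linear. By (7), its right side is at most $\Lambda(v)$, and equality holds at the minimum of program Q⁺.

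For any solution, (13), (11), and (12) give
$$\log y\ge2^d\log(1+\rho v)\ge2^d\Lambda(v)-2^{d+1}\varepsilon_J\ge x-\varepsilon_K .$$
This proves (a).

For (b), define $v$ by $\log(1+\rho v)=2^{-d}x+2\varepsilon_J$. The right side is at most $\rho/2$ in absolute value, so $|v|\le1$. Take $(z,T)$ at the minimum of program Q⁺. Then (12) follows from (11). Taking $y_l=y_{l-1}^2$ gives $y_d=\exp(x+2^{d+1}\varepsilon_J)\le y$.

For (c), note that $v$ and $z$ are bounded. The $T_j$ are then bounded below by (6), and above by (12). The $y_l$ are bounded by (13). ∎

## 4. The main theorems.

Theorem 3 attaches the following convex quadratically constrained program to program A.

**Program Q$_K$.** *Minimize $\sum_{i\in[0]}c_iy_i$ subject to*
$$X_K\Big(\sum_ja_{ij}x_j,\ y_i\Big),\quad i=1,\dots,n,\qquad\qquad\sum_{i\in[k]}c_iy_i\le1+2\varepsilon_K,\quad k=1,\dots,p.$$
*Each copy of $X_K$ has its own auxiliary variables.*

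**Lemma 6.** *Let program A have length $\ell$, and let $K\ge1$.*

*(a) Suppose that $t$ is feasible for A, that $\varepsilon_R\le t_j\le1/\varepsilon_R$ for all $j$, and that $K\ge R+\ell$. Then Q$_K$ has a feasible point with objective value $\exp(\varepsilon_K)\,g_0(t)$.*

*(b) If a feasible point of Q$_K$ has objective value $q$, then the point $t_j=\exp x_j$ satisfies $g_0(t)\le\exp(\varepsilon_K)\,q$ and $g_k(t)\le1+5\varepsilon_K$ for $k=1,\dots,p$.*

*Proof.* For (a), put $x_j=\log t_j$ and $y_i=\exp(\varepsilon_K+\sum_ja_{ij}x_j)$. Since $|\sum_ja_{ij}x_j|\le2^\ell2^R$, Theorem 3(b) applies. The remaining constraints hold because $\exp\varepsilon_K\le1+2\varepsilon_K$.

For (b), Theorem 3(a) gives $u_i(t)\le\exp(\varepsilon_K)\,c_iy_i$. Sum over each block and use $(1+2\varepsilon_K)^2\le1+5\varepsilon_K$. ∎

**Theorem 4.** *For rational data, consistency of program A and consistency of program Q are equivalent. In particular, consistency of program A reduces to exact feasibility of a rational second-order cone program, and to exact feasibility of a rational semidefinite program.*

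*Proof.* One direction is Theorem 1. For the other, apply Lemma 1 to the statement that A has a feasible point with $h\le t_j\le1/h$ for all $j$. We obtain an $R$ such that adding the constraints
$$\tfrac12\,t_j^{\pm1/2^R}\le1,\qquad j=1,\dots,m, \tag{14}$$
does not affect consistency. These constraints say that $\varepsilon_R\le t_j\le1/\varepsilon_R$. Call the resulting program A′. It is canonical, and its length $\ell'$ is polynomially bounded.

If the constraints of A′ can be satisfied with right sides $1+5h$ for every $h>0$, then A′ is consistent by compactness. A second application of Lemma 1 therefore gives an $S$ such that
$$\text{A′ is consistent if its constraints can be satisfied with right sides }1+5\varepsilon_S. \tag{15}$$

Take $K=\max(S,R+\ell')$ and form program Q$_K$ for A′. If A′ is consistent, then so is Q$_K$, by Lemma 6(a). If Q$_K$ is consistent, then so is A′, by Lemma 6(b) and (15).

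For the last assertion, bring Q$_K$ to the form used in the proof of Theorem 1. The constraint $x_i^2\le x_j$ is the cone constraint $\|(2x_i,x_j-1)\|\le x_j+1$. It also says that the matrix $\begin{pmatrix}1&x_i\\x_i&x_j\end{pmatrix}$ is positive semidefinite. ∎

The other notions of the duality theory lead to the same problem.

**Theorem 5.** *For programs with rational data and a given rational $q>0$, each of the following questions is equivalent to consistency of program Q.*

1. *Is program A consistent?*
2. *Is program A superconsistent?*
3. *Is program A subconsistent?*
4. *Is $M_A\le q$?*
5. *Given that program A is canonical, is $M_B\le q$?*

*Questions 1 to 4 remain equivalent to it when they are restricted to canonical programs.*

*Proof.* By Theorem 4 it is enough to compare each question with question 1.

The answers to questions 2, 3, and 4 are affirmative exactly when the respective systems
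$$g_k+h\le1,\qquad\quad(1-h)g_k\le1,\qquad\quad g_k\le1\ \text{ and }\ (1-h)g_0/q\le1\qquad(k=1,\dots,p)$$
are solvable for all small $h>0$. By Lemma 1 a single value $h=\varepsilon_S$ decides each case. By Lemma 2 the resulting system can be written as a geometric program of polynomial length. Question 5 is a case of question 4, because $M_A=M_B$ for canonical programs.

Conversely, start with an instance of question 1 and replace it by the canonical program A′ of the preceding proof. Let $g_k\le1$ now denote all the constraints of A′. By compactness, A′ is consistent if, and only if, it is subconsistent. This treats questions 1 and 3.

For question 2, take $S$ from (15) and replace the constraints by $wg_k\le1$. Adjoin the system of Lemma 2 for $N=2^S$, without the further constraint that fixes $w$, and confine its variables to $[\frac14,4]$. The new program is canonical. If A′ is consistent, then Lemma 2 provides a strictly feasible point with $w<1$. If the new program is consistent, then $g_k\le1/(1-\varepsilon_S)\le1+5\varepsilon_S$, and A′ is consistent by (15).

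For questions 4 and 5, consider the program
$$\text{minimize }\tau\quad\text{subject to}\quad\tau^{-1}g_k(t)\le1\ \text{ for all }k,\qquad\tau^{-1}\le1. \tag{16}$$
It is canonical, because bounds on its terms confine first $\tau$ and then, through (14), each $t_j$. It is consistent, so its minimum is attained. That minimum is at most 1 if, and only if, A′ is consistent. ∎

The augmented program of [1] was introduced because slack constraints are troublesome in computation. The next theorem shows that recognizing them is as hard as any of the questions above, even for programs that satisfy the usual regularity assumptions.

**Theorem 6.** *Consistency of program Q reduces to the following question. One is given a canonical, superconsistent program A with rational data, a strictly feasible rational point, and one of the constraints. Is that constraint tight at an optimal solution?*

*Proof.* Apply Theorem 1, pass to A′, and form program (16). The point $t=(1,\dots,1)$, $\tau=2+\sum_ic_i$ is strictly feasible, where the sum runs over the coefficients of A′. The constraint $\tau^{-1}\le1$ is tight at an optimal solution exactly when the minimum is 1. This happens exactly when Q is consistent. ∎

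Theorem 4 also applies to the systems studied in [6]. Suppose that $t=P(t)$ has a least nonnegative solution $t^*$, where the components of $P$ are polynomials with nonnegative rational coefficients. The termination probabilities of a recursive Markov chain are an example. The zero coordinates of $t^*$ can be found and deleted in polynomial time [6]. After this is done, $t^*$ is the least positive solution of $P(t)\le t$. So $t_1^*\le q$ holds exactly when the posynomial constraints $P_j(t)/t_j\le1$ and $t_1/q\le1$ are consistent. Hence this question also reduces to consistency of program Q.

## 5. Convergence of the quadratic approximations.

Theorem 7 of [1] states that the solutions of the augmented programs have optimal limit points. The programs Q$_K$ have a similar property, and polynomial length suffices for exponentially many digits.

**Theorem 7.** *Let program A be consistent and have rational data, and let $K$ be a positive integer. In time polynomial in $K$ and the length of A, one can construct a program Q whose minimum $M_Q$ is attained and satisfies*
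$$|M_Q-M_A|\le2^{-2^K}.$$
*If A is canonical, then Q can be chosen to have a further property. For each of its optimal solutions $x$ there is an optimal solution $t^*$ of A with $|\exp x_j-t_j^*|\le2^{-2^K}$ for $j=1,\dots,m$.*

*Proof.* First let A be canonical, so that it has an optimal solution. Optimality of a point can be stated with one block of universal quantifiers. By Lemma 1 we can therefore find $R$ such that $M_A\le1/\varepsilon_R$ and some optimal solution satisfies $\varepsilon_R\le t_j\le1/\varepsilon_R$ for all $j$.

Next consider the following statement about $h$. For every $t$ there is an optimal solution $t^*$ such that the inequalities
$$g_0(t)\le g_0(t^*)+h,\qquad g_k(t)\le1+h\quad(k=1,\dots,p)$$
imply
$$g_0(t)\ge g_0(t^*)-\varepsilon_{K+1},\qquad|t_j-t_j^*|\le\varepsilon_K\quad(j=1,\dots,m).$$
This statement is true for small $h$. Otherwise there would be a sequence of counterexamples with $h\to0$. Their terms would be bounded, so they would have a limit point, and that point would be optimal, which is a contradiction. The statement has three blocks of quantifiers. By Lemma 1 it is true for $h=\varepsilon_S$, where $S\ge K+1$ is polynomially bounded.

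Let $\ell$ be the length of A. Put $J=S+R+\ell+2$, so that $5\varepsilon_J/\varepsilon_R\le\varepsilon_S$, and take the program Q$_J$. It is consistent by Lemma 6(a). On each of its level sets the $y_i$ are positive and bounded. Hence $x$ is bounded there, by Lemma 6(b) and canonicity, and the auxiliary variables are bounded by Theorem 3(c). Thus its minimum is attained. Lemma 6(a) also gives
$$M_Q\le\exp(\varepsilon_J)M_A\le M_A+\varepsilon_S .$$

For an optimal solution $x$, put $t_j=\exp x_j$. Lemma 6(b) gives $g_k(t)\le1+\varepsilon_S$ and
$$g_0(t)\le\exp(\varepsilon_J)M_Q\le\exp(2\varepsilon_J)M_A\le M_A+\varepsilon_S .$$
The statement above now shows that $t$ is within $\varepsilon_K$ of an optimal solution in each coordinate, and that $g_0(t)\ge M_A-\varepsilon_{K+1}$. Since $M_Q\le2/\varepsilon_R$, we also have $g_0(t)-M_Q\le4\varepsilon_J/\varepsilon_R\le\varepsilon_S$. Therefore $M_Q\ge M_A-2\varepsilon_{K+1}\ge M_A-\varepsilon_K$.

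Finally, let A be any consistent program. For small $h$ there is a feasible point with $h\le t_j\le1/h$ and $g_0(t)\le M_A+\varepsilon_{K+1}$. This statement has two blocks of quantifiers. By Lemma 1, constraints (14) with a polynomially bounded $R$ can be added so as to keep consistency and raise the infimum by at most $\varepsilon_{K+1}$. The new program is canonical, and the first part of the proof, with $K+1$ in place of $K$, completes the argument. ∎

The point $t_j=\exp x_j$ in Theorem 7 is close to an optimal solution, but it need not be feasible. Also, the polynomials in our estimates have high degree, and the weights in program Q⁺ differ greatly in size. The construction is meant for comparing problems and is not offered as a numerical method.

Three questions remain open here. We do not know whether the equivalent problems of Theorem 5 can be decided in polynomial time, even with an oracle for PosSLP. We do not know whether the question in Theorem 6 reduces back to consistency. And we do not know whether second-order cone feasibility reduces to geometric programming. The expansion of (5) produces a parabola, and we have found no counterpart of it for the cone $z^2\le xy$.
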